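# How Weak Can a Cue Be? Critical Overlap and Re-entrant Retrieval in an Associative Memory Model with Correlated Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak a cue can retrieve a single pattern in the Griniasty–Tsodyks–Amit network, in the extensively loaded form studied by Uezu, Hirano and Okada. A fixed odd number $c$ of patterns are associated cyclically with strength $0<a<1/2$, and the total load is $\alpha$. The results are proved for the asynchronous spin dynamics, with the number of neurons sent to infinity first. At zero temperature the critical overlap, above which every cue succeeds, has exact order $\sqrt\alpha$ as $\alpha\to0$. Its coefficient has order $a^{1/2+1/(1-\cos(2\pi/c))}$ as $a\to0$, and is asymptotic to $\sqrt{2\ln(1/(1-2a))}/(1-2a)$ as $a\to1/2$. At positive temperature we construct an example in which no single threshold separates success from failure. For $c=13$, $0<T\le0.1$, small $a$ and a suitable load exponentially small in $1/a$, a strong cue retrieves the pattern, a weaker cue ends in a mixed state, and a still weaker cue retrieves the pattern again. The last cue fails if the patterns responsible for the cross-talk are removed.

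## 1. Introduction

An attractor network is useful as a memory only if an incomplete cue brings back the right item. Miyashita observed that pictures shown to a monkey in a fixed order come to evoke correlated persistent activity in the temporal cortex [1]. Griniasty, Tsodyks and Amit accounted for this by coupling consecutive patterns with a strength $a$ [2]. Their network has Hopfield attractors, which represent one pattern, and correlated attractors, which overlap with several consecutive patterns. Cugliandolo and Tsodyks treated extensive loading by the replica method [3].

Uezu, Hirano and Okada examined the range $a<1/2$, where the two kinds of attractor coexist [4]. They started the network with overlap $m_0$ on one pattern of a cycle of length 13, and followed it by dynamical replica theory [5] and by simulation. They found a critical value $m_0^c$, above which the Hopfield attractor is reached and below which it is missed. It was about $0.16$ at finite loading ($a=0.4$, $T=0.04$), and between $0.4$ and $0.5$ at load $\alpha=0.01$ ($a=0.35$, $T=0$).

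Agliari et al. [6] and Jiang et al. [7] later extended the equilibrium analysis to diluted patterns and to associations of longer range. For the ordinary Hopfield model at small load, Newman [8] proved that energy barriers surround the patterns, and Komlós and Paturi [9] proved that the dynamics corrects errors near them. We know of no published bound on $m_0^c$ for $a>0$, and of no prediction of its asymptotic dependence on $a$.

In this paper we determine how far $m_0^c$ can be lowered by reducing the load. For $T=0$ and a cycle of odd length $c$, we prove that $m_0^c/\sqrt\alpha$ stays between positive constants as $\alpha\to0$. Its lower and upper limits $\kappa_\pm(a)$ satisfy
$$
\kappa_\pm(a)\asymp a^{\frac12+\frac1{1-\cos(2\pi/c)}}\quad(a\to0),\qquad
\kappa_\pm(a)\sim\frac{\sqrt{2\ln\frac1{1-2a}}}{1-2a}\quad(a\to\tfrac12).
$$
We then show that a single threshold is not a general feature of the model. For $c=13$, $0<T\le0.1$, small $a$ and a suitable small load, the successful cues do not form an interval. In this example cross-talk rescues a cue that fails at finite loading.

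The proofs use equations for the $c$ overlaps and the amplitude of a Gaussian cross-talk. Descriptions of this kind were introduced as approximations by Amari and Maginu [10]. We justify ours at small load by estimates that are uniform over all states, in the spirit of the equilibrium work of Bovier and Gayrard [11]. No replica or closure assumption is made.

Section 2 gives the model and the common tools. Zero temperature is treated in §3 and positive temperature in §4. The two cases are compared in §5.

## 2. Model

There are $N$ neurons $s_i=\pm1$ and $p$ patterns, with $p/N\to\alpha$. The pattern entries at neuron $i$ form a vector $\zeta_i=(\xi_i,\eta_i)\in\{\pm1\}^c\times\{\pm1\}^{p-c}$, and all entries are independent fair signs. The number $c\ge3$ is odd and fixed. The first $c$ patterns are labelled by $\mu\in\mathbb Z/c\mathbb Z$.

Put $(By)_\mu=y_{\mu-1}+y_{\mu+1}$ and $A=I+aB$, where $0\le a<1/2$. We regard $\mathbb R^c$ as a subspace of $\mathbb R^p$ and extend $A$ by the identity. Thus $A$ is positive definite and $\|A\|<2$. As in §4 of [4], the couplings, fields and overlaps are
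$$
J_{ij}=\frac1N\zeta_i\cdot A\zeta_j\ \ (i\ne j),\qquad J_{ii}=0,\qquad h_i=\sum_jJ_{ij}s_j,\qquad M=\frac1N\sum_is_i\zeta_i .
$$
For large $N$,
$$
|h_i-\zeta_i\cdot AM|\le3\alpha. \tag{1}
$$

Each neuron is updated at rate one and takes a new value with mean $g(h_i)$. Here $g=\operatorname{sign}$ at $T=0$, with $\operatorname{sign}0=1$, and $g(z)=\tanh\beta z$ at $T=1/\beta>0$. The *cue* $m_0$ is the initial state in which the $s_i$ are drawn independently with means $m_0\xi_i^0$.

We write w.h.p. for "with probability tending to one as $N\to\infty$", and $o(1)$ also refers to $N\to\infty$. The norm $|\cdot|$ is Euclidean, $e_0$ is the unit vector of pattern $0$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^c$. Constants $C$ never depend on $N$ or $\alpha$.

Fix an accuracy $0<\delta\le0.1$. A cue *leads to* $m\in\mathbb R^c$ if there is a $t_0$ such that, for every $t_1>t_0$, w.h.p. $|M(t)-m|\le\delta$ throughout $[t_0,t_1]$.

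**Uniform estimates**

The overlaps obey
$$
dM=(-M+F_N)\,dt+dW,\qquad F_N=\frac1N\sum_ig(h_i)\zeta_i, \tag{2}
$$
where $W$ is a martingale. Call a unit vector $\omega$ *flat* if it is orthogonal to $\mathbb R^c$ and $\|\omega\|_\infty=o(1)$.

**Lemma 1.** *For small $\alpha>0$ the following hold w.h.p.*

*(a) $N^{-1}\sum_i(w\cdot\zeta_i)^2\le4|w|^2$ for all $w$. Equivalently, $|N^{-1}\sum_if_i\zeta_i|^2\le4N^{-1}\sum_if_i^2$ for all $f$.*

*(b) The fraction of the $\zeta_i$ in any intersection of two half-spaces is within $\alpha^{1/3}$ of its probability.*

*(c) $M(0)=m_0e_0+\sqrt\alpha\,\omega+o(1)$ with $\omega$ flat.*

*(d) For a fixed time $t_0$ and a fixed continuous $f$, the integral $W_f(t)=\int_{t_0}^tf\,dW$ satisfies, uniformly on bounded time intervals,*
$$
|W_f|^2\le4\alpha\int_{t_0}^tf^2+o(1),\qquad \|W_f\|_\infty=o(1),\qquad\omega\cdot W_f=o(1).
$$

*Proof.* The pattern matrix has norm $(1+\sqrt\alpha+o(1))\sqrt N$ [12], which gives (a).

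The sets in (b) cut out at most $(eN/(p+1))^{2(p+1)}=e^{O(N\alpha\ln(1/\alpha))}$ subsets of any $N$ points. By the Vapnik–Chervonenkis inequality [13], (b) fails with probability at most this number times $8e^{-N\alpha^{2/3}/32}$.

Part (c) holds because $s(0)$ is independent of the $\eta_i$. The last $p-c$ overlaps are therefore independent averages of $N$ fair signs.

For (d), a flip moves $M$ by $\pm2\zeta_i/N$. By (a), the martingale $\int w\cdot dW$ has predictable variation at most $16N^{-1}\int|w|^2$ for predictable $w$. This gives the last claim. Next, $|W_f|^2$ is the sum of the squared jumps plus $2\int W_f(t-)\cdot dW_f$. The first term is at most $4\alpha\int f^2+o(1)$, by the law of large numbers for the update times. The second is $o(1)$ by Doob's inequality, since $\mathbb E|W_f|^2$ is bounded. Finally, each coordinate of $W_f$ has jumps and predictable variation $O(1/N)$. Its supremum therefore has fourth moment $O(N^{-2})$, and a union bound finishes the proof. ∎

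**The reduced equations**

Let $\zeta=(\xi,\eta)$ be a vector of fair signs, $Z$ a standard Gaussian, and $U$ uniform on $[-1,1]$, all independent. Put $F(v)=\mathbb E[\zeta g(\zeta\cdot v)]$. For $v\in\mathbb R^c$ and flat $\omega$,
$$
F(v+\nu\omega)=\mathbb E[\xi g(\xi\cdot v+\nu Z)]+\mathbb E[Zg(\xi\cdot v+\nu Z)]\,\omega+o(1). \tag{3}
$$
This holds locally uniformly in $(v,\nu)$, with $\nu>0$ if $T=0$.

To see it for smooth $g$, note that the coordinate belonging to $\eta_j$ is $\nu\omega_j\,\mathbb Eg'(\xi\cdot v+\nu\eta\cdot\omega)$, with $\eta_j$ replaced by $U$. By the central limit theorem this is $\omega_j(\nu\,\mathbb Eg'(\xi\cdot v+\nu Z)+o(1))$, uniformly in $j$. Gaussian integration by parts gives (3). The sign function follows by approximation in $L^2$ and Bessel's inequality.

Equations (2) and (3) suggest the system
$$
\dot y=-y+\mathbb E[\xi g(\xi\cdot Ay+\nu Z)],\qquad\dot\nu=-\nu+\mathbb E[Zg(\xi\cdot Ay+\nu Z)]. \tag{4}
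$$
Its precise relation to the network is given in Lemmas 3 and 7.

We shall work with the signal-to-noise ratio $u=y/\nu$. Put
$$
v=Au,\qquad K(z)=\nu^{-1}\partial_z\mathbb Eg(\nu(z+Z)),\qquad\chi=\mathbb EK(\xi\cdot v),
$$
and let $\gamma_\mu$ be the last average with $\xi_\mu$ replaced by $U$. The two expectations in (4) equal $(\nu\gamma_\mu v_\mu)_\mu$ and $\nu\chi$. Hence
$$
\dot u_\mu=(\gamma_\mu-\chi)u_\mu+a\gamma_\mu(Bu)_\mu. \tag{5}
$$

For $T>0$ we have $K(z)=\mathbb Eg'(\nu(z+Z))$ and $K''(0)=\nu\,\mathbb E[Zg''(\nu Z)]<0$. For $T=0$ we have $K(z)=\sqrt{2/\pi}\,\nu^{-1}e^{-z^2/2}$. In that case we absorb the prefactor into the time, so that (5) is autonomous with $K(z)=e^{-z^2/2}$.

In both cases $K$ is even, positive and strictly decreasing in $|z|$. In particular,
$$
\gamma_0>\chi\qquad\text{if }a=0,\ u=u_0e_0,\ u_0>0. \tag{6}
$$
With $k=-K''(0)/3>0$, Taylor's formula gives
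$$
\gamma_\mu=K(0)+O(|v|^2),\qquad\gamma_\mu-\chi=kv_\mu^2+O(|v|^4). \tag{7}
$$
So when the signal is weak compared with the cross-talk, its largest component outgrows the others.

**Lemma 2.** *Let $a=0$ and $0<\epsilon<1$. If $T>0$, suppose that $\nu$ stays in a fixed compact subset of $(0,\infty)$. There is an $r_1\in(0,1]$ with the following property. If at some time $u_0=r\in(0,r_1]$ and $0\le u_\mu\le(1-\epsilon)r$ for $\mu\ne0$, then $u_0$ increases to $r_1$. At that moment $0\le u_\mu\le r_1(r/r_1)^{\epsilon/4}$ for $\mu\neq0$.*

*Proof.* Take $r_1$ small. While $u_\mu\le(1-\epsilon)u_0$ and $u_0\le r_1$, (7) gives
$$
\tfrac12ku_0^2\le\gamma_0-\chi\le2ku_0^2,\qquad\gamma_0-\gamma_\mu\ge\tfrac12\epsilon ku_0^2.
$$
So $u_0$ reaches $r_1$, and $u_0^{\epsilon/4}u_\mu/u_0$ does not increase on the way. ∎

## 3. Zero Temperature Case

### 3.1 Theory

**The early stage**

Let $m_0=x\sqrt\alpha$, and measure overlaps and time in units of $\sqrt\alpha$. The decay terms then drop out of (4), leaving
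$$
\dot y=\mathbb E[\xi\operatorname{sign}(\xi\cdot Ay+\nu Z)],\qquad\dot\nu=\mathbb E[Z\operatorname{sign}(\xi\cdot Ay+\nu Z)],\qquad(y,\nu)(0)=(xe_0,1). \tag{8}
$$
Since $1\le\nu\le1+t$, the ratio $u=y/\nu$ runs through the whole forward orbit of $xe_0$ under (5).

**Lemma 3.** *Fix $t,\epsilon>0$ and a bounded range of $x$. For all small $\alpha$, w.h.p.*
$$
|\alpha^{-1/2}M(\sqrt\alpha\,t)-y(t)-\nu(t)\omega|\le\epsilon .
$$

*Proof.* We first show that, for all $V\in\mathbb R^p$,
$$
\Big|\frac1N\sum_i\zeta_i\operatorname{sign}(\zeta_i\cdot V)-F(V)\Big|\le C\alpha^{1/6}. \tag{9}
$$
Take the inner product with a unit vector $w$, and truncate $w\cdot\zeta$ at $\pm\alpha^{-1/6}$. By Lemma 1(a) the truncation costs $C\alpha^{1/6}$. Write the truncated function as an integral of indicators of half-spaces. Lemma 1(b) then bounds the remaining error by $C\alpha^{-1/6}\alpha^{1/3}$.

Now put
$$
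Y=\alpha^{-1/2}M(\sqrt\alpha\,t),\qquad V=Ay+\nu\omega,\qquad\Delta=\max(|Y-y-\nu\omega|,\alpha^{1/6}).
$$
Suppose $\Delta\le1/e$, and let $\ell=2\sqrt{\ln(1/\Delta)}$. By (1), the signs of $h_i$ and $\zeta_i\cdot V$ can differ only if
$$
|\zeta_i\cdot V|\le2\Delta\ell+3\sqrt\alpha\quad\text{or}\quad|\zeta_i\cdot(AY-V)|>2\Delta\ell .
$$
The first event has probability at most $C\Delta\ell$ by the central limit theorem, because $\nu\ge1$. The second has probability at most $2\Delta^2$ by Hoeffding's inequality. By Lemma 1(b), the signs differ for a fraction at most $C\Delta\ell$ of the neurons.

Likewise, for any unit $w$, the fraction with $|w\cdot\zeta_i|>\ell$ is at most $4\Delta^2$. Using Cauchy–Schwarz and Lemma 1(a) on those neurons, we see that the differing signs change $w\cdot F_N$ by at most $C\Delta\ell^2+C\Delta$.

The rescaled martingale is $O(\alpha^{1/4})$ by Lemma 1(d), and the decay term is $O(\sqrt\alpha)$. With (3) and (9) we obtain
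$$
\Delta(t)\le C\alpha^{1/6}+C\int_0^t\Delta\ln(1/\Delta).
$$
Hence $\Delta(t)\le(C\alpha^{1/6})^{\exp(-Ct)}$. For small $\alpha$ this also justifies the assumption $\Delta\le1/e$. ∎

**Trapping**

Call $m\in\mathbb R^c$ a *strict fixed point* if $m=\mathbb E[\xi\operatorname{sign}(\xi\cdot Am)]$ and its margin $\Delta_0=\min_\xi|\xi\cdot Am|$ is positive. The next lemma is an error-correction argument of the type used in [9]. We need it already when $|M|$ is of order $\sqrt\alpha$.

**Lemma 4.** *Let $m$ be a strict fixed point. There is a $\rho\in(0,\delta/2]$, depending only on $\delta$ and a lower bound for $\Delta_0$, such that the following holds for small $\alpha$. If w.h.p. $|M(t_0)-\lambda_0m|\le\rho\lambda_0/2$ for some deterministic $t_0$ and $\lambda_0\ge\sqrt\alpha$, then the cue leads to $m$.*

*Proof.* Put $\lambda(t)=1+(\lambda_0-1)e^{-(t-t_0)}\ge\sqrt\alpha$. Suppose $|M-\lambda m|\le\rho\lambda$. By (1), $h_i$ has the sign of $\xi_i\cdot Am$ unless $|\zeta_i\cdot A(M-\lambda m)|\ge\lambda\Delta_0/2$. Hoeffding's inequality and Lemma 1(a),(b) give
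$$
|F_N-m|\le4\big(2e^{-\Delta_0^2/(32\rho^2)}+2\alpha^{1/3}\big)^{1/2}+\sqrt\alpha+o(1).
$$
Here $\sqrt\alpha$ comes from the last $p-c$ coordinates of $N^{-1}\sum_i\zeta_i\operatorname{sign}(\xi_i\cdot Am)$. The right side is at most $\rho/2$ if first $\rho$ and then $\alpha$ is small.

Solve (2) by variation of constants. By Lemma 1(d), the martingale term has squared norm at most
$$
4\alpha(1-e^{-(t-t_0)})+o(1)\le5\sqrt\alpha\,\lambda^2 .
$$
Up to and including the first exit time we thus have $|M-\lambda m|\le(\rho/2+3\alpha^{1/4})\lambda<\rho\lambda$. So w.h.p. there is no exit in any bounded time interval. Since $\lambda(t)\to1$, the cue leads to $m$. ∎

Define the open set
$$
\mathcal U(m)=\{u:\ |u-\lambda m|+1<\rho\lambda/4\text{ for some }\lambda>0\}.
$$
Lemmas 3 and 4 give the following criterion.

> (★) If the orbit of $xe_0$ under (5) enters $\mathcal U(m)$, then the cue $x\sqrt\alpha$ leads to $m$ for all small $\alpha$, locally uniformly in $x$.

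**Excluding retrieval**

We also need a way to prove failure without knowing the final state. Put
$$
Q(y,\nu)=\frac{\mathbb E|\xi\cdot Ay+\nu Z|}{(y\cdot Ay+\nu^2)^{1/2}} .
$$

**Lemma 5.** *If the solution of (8) reaches a point with $Q\ge1+3\delta$, then for small $\alpha$ the cue $x\sqrt\alpha$ does not lead to $e_0$.*

*Proof.* Let $R=(M\cdot AM)^{1/2}$, $\Psi=N^{-1}\sum_i|h_i|$ and $\sigma_i=\operatorname{sign}h_i$. By Lemma 3, Lemma 1(a) and (9), there is a time at which w.h.p. $R\ge\sqrt\alpha/2$ and $\Psi/R\ge1+5\delta/2$.

An update of neuron $i$ raises $R^2$ by $2(|h_i|-s_ih_i)/N$, so $R$ never decreases. By convexity, it changes $\Psi$ by at least $(J\sigma)_i(\sigma_i-s_i)/N$. Since $\|J\|\le C$, the squares of these two expressions sum over $i$ to $O(1/N)$. The associated martingales are therefore $o(1)$ on bounded time intervals. Apart from them,
$$
d(R^2)=[2(\Psi-R^2)+O(\alpha)]\,dt,\qquad d\Psi\ge[F_N\cdot AF_N-\Psi-3\alpha]\,dt .
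$$
By (1), $F_N\cdot AM\ge\Psi-3\alpha$. When $\Psi\ge3\alpha$, Cauchy–Schwarz gives $F_N\cdot AF_N\ge(\Psi-3\alpha)^2/R^2$.

Consequently, as long as $\Psi/R\ge1+2\delta$ and $R\le1+3\delta/2$,
$$
dR\ge\frac\delta3\,dt,\qquad d\ln\frac\Psi R\ge-\frac{C\alpha}{R^2}\,dt .
$$
The total decrease of $\ln(\Psi/R)$ is at most $C\sqrt\alpha/\delta$, so the first condition persists. Hence $R$ reaches $1+3\delta/2$ in bounded time, and it never falls back. But $|M-e_0|\le\delta$ would imply $R\le1+\sqrt2\,\delta$. ∎

### 3.2 Results

**The equilibrium states**

The Hopfield attractor $e_0$ is a strict fixed point with margin $1-2a$. The mixed state $b\mathbf 1$, with $b=\mathbb E|\sum_\mu\xi_\mu|/c$, is one with margin $(1+2a)b$, because $c$ is odd (compare [14]).

For $c\ge7$, a correlated attractor coexists with them for every $a\in[0,1/2)$. Take the overlaps $\frac58,\frac38,\frac18$ at distances $0,1,2$ from pattern $0$, and zero elsewhere. These numbers appear for a cycle of length five and $a>1/2$ in [6]. With $\xi_0=1$ and $X_j=(\xi_j+\xi_{-j})/2$, eight times the field is
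$$
5+6a+(6+12a)X_1+(2+6a)X_2+2aX_3 .
$$
Its modulus is at least $1-2a$, and it is negative exactly when $X_1=-1$ and $X_2\le0$. These signs reproduce the three overlaps. So the coexistence found numerically in [4] extends, at $T=0$, all the way down to $a=0$.

**Dynamics**

Let $m_0^c$ be the infimum of those $m\in(0,1]$ for which every cue in $[m,1]$ leads to $e_0$. Put
$$
\kappa_-(a)=\liminf_{\alpha\to0}\frac{m_0^c}{\sqrt\alpha},\qquad\kappa_+(a)=\limsup_{\alpha\to0}\frac{m_0^c}{\sqrt\alpha},\qquad q=1-\cos\frac{2\pi}c,\qquad\theta=\frac12+\frac1q .
$$

**Theorem 1.** *Let $T=0$, let $c\ge3$ be odd, and let $\delta$ be sufficiently small in terms of $c$.*

*(i) For $0<a<1/2$ we have $0<\kappa_-(a)\le\kappa_+(a)<\infty$. For each sufficiently small $x>0$, the cue $x\sqrt\alpha$ leads to the mixed state once $\alpha$ is small enough.*

*(ii) There is a constant $\Lambda$ such that $a^\theta/\Lambda\le\kappa_-(a)\le\kappa_+(a)\le\Lambda a^\theta$ for all small $a>0$.*

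*(iii) As $\varepsilon=1-2a\to0$, both $\kappa_-(a)$ and $\kappa_+(a)$ are asymptotic to $\varepsilon^{-1}\sqrt{2\ln(1/\varepsilon)}$.*

The exponent $\theta$ comes from a competition. The association first spreads the cue around the cycle, reducing its relative contrast to $(x/\sqrt a)^q$. The cubic term in (5) then amplifies the contrast by a factor $1/a$.

*Proof.* By Lemmas 1(c) and 4, every cue $m_0\ge(4/\rho)\sqrt\alpha$ leads to $e_0$. So $\kappa_+<\infty$, and only a bounded range of $x$ remains. The constants in the estimates below depend only on $c$.

**Step 1. The gaps.** The solution of (5) is nonnegative and satisfies $u_\mu=u_{-\mu}$. Let $n=(c-1)/2$ and $d_j=u_j-u_{j+1}$, so that $d_{-1}=-d_0$ and $d_n=0$. Averaging over $\xi_j$ and $\xi_{j+1}$ gives $\gamma_jv_j-\gamma_{j+1}v_{j+1}=\pi_j(v_j-v_{j+1})$, where
$$
\pi_j=\mathbb EK\Big((v_j-v_{j+1})U+\sum_{\mu\ne j,j+1}v_\mu\xi_\mu\Big)>0 .
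$$
Therefore, for $0\le j<n$,
$$
\dot d_j=(\pi_j-\chi)d_j+a\pi_j(d_{j-1}+d_{j+1}),\qquad\pi_j-\chi=\frac{v_j^2+v_jv_{j+1}+v_{j+1}^2}3+O(|v|^4). \tag{10}
$$
This linear system has nonnegative off-diagonal coefficients. So all $d_j\ge0$, $d_0>0$, and $u_0$ is the largest component of $u$.

Let $B'$ be the symmetric $n\times n$ matrix given by $(B'd)_j=d_{j-1}+d_{j+1}$, with the above boundary conditions. It has the positive eigenvector $\sin((2j+1)\pi/c)$, with eigenvalue $2(1-q)$. Put
$$
D=\sum_{j=0}^{n-1}d_j\sin\frac{(2j+1)\pi}c .
$$

**Step 2. The linear stage.** Let $c_0$ be a small constant and $x\le c_0\sqrt a$. While $u_0\le c_0\sqrt a$, the sum $S=\sum_\mu u_\mu$ satisfies
$$
\dot S/S=2a+O(u_0^2)\ge a .
$$
So $u_0$ reaches $c_0\sqrt a$ at a finite time $t_1$, and $\int_0^{t_1}u_0^2\le S(t_1)^2/(2a)\le C$. It follows that $xe^{2at_1}\asymp\sqrt a$.

By (10), $\dot D/D=2a(1-q)+O(u_0^2)$, and so $D(t_1)\asymp xe^{2a(1-q)t_1}$. Also, entry by entry,
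$$
\dot d\ge[a(1-Cu_0^2)B'-C'u_0^2]\,d .
$$
The matrices on the right commute and have nonnegative off-diagonal entries. Comparison and the spectral theorem give, with $\tau=at_1-O(1)$,
$$
d_0(t_1)\ge C^{-1}x\,(e^{\tau B'})_{00}\ge C^{-1}xe^{2a(1-q)t_1}.
$$
Hence, for every $a\in(0,1/2)$, at time $t_1$ we have
$$
\frac{d_0}{u_0^3}\asymp\frac D{u_0^3}\asymp\frac1a\Big(\frac x{\sqrt a}\Big)^q=\Big(\frac x{a^\theta}\Big)^q. \tag{11}
$$

**Step 3. The diagonal.** We claim that $\gamma_0>\chi$ whenever $v=w\mathbf 1$ with $w>0$. Let $Y$ be a sum of $c-1$ fair signs, which is an even integer. Put $G(z)=\mathbb Ee^{-w^2(z-Y)^2/2}$. Then $\gamma_0=\int_0^1G$ and $\chi=G(1)$, so it suffices to show that $G'<0$ on $(0,1)$.

Let $\langle\cdot\rangle$ denote the average with weights $\mathbb P(Y)e^{-w^2(z-Y)^2/2}$. Then
$$
\frac{G'(z)}{w^2G(z)}=\big\langle|Y|\tanh(w^2z|Y|)\big\rangle-z .
$$
Suppose first that $\mathbb P(Y)$ is replaced by a constant on $2\mathbb Z$. Then $G$ becomes a theta function. By Jacobi's product formula it is proportional to $\prod_{j\ge1}(1+2\tau^{2j-1}\cos\pi z+\tau^{4j-2})$ for some $\tau\in(0,1)$. This decreases on $[0,1]$, so the average is at most $z$.

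The true $\mathbb P(Y)$ is nonincreasing and nonconstant in $|Y|$, while the averaged function is strictly increasing in $|Y|$. By Chebyshev's association inequality, restoring $\mathbb P(Y)$ strictly lowers the average. This proves the claim.

Thus, for every $a\in[0,1/2)$, orbits on the positive diagonal tend to infinity and enter $\mathcal U(b\mathbf 1)$. For fixed $a>0$, (11) shows that $u(t_1)\to c_0\sqrt a\,\mathbf 1$ as $x\to0$. Continuous dependence and (★) prove (i).

**Step 4. The cubic stage.** Let $a\le1/4$, so that $\rho$ can be chosen independently of $a$. Choose a constant $r_0$ such that $\dot u_0\ge u_0^3/4$ whenever $u_0\le r_0$. Start the stage at $t_1$ if $x\le c_0\sqrt a$, and at time $0$ otherwise. Until $u_0=r_0$,
$$
\int(a+u_0^4)\,dt\le\int_{c_0\sqrt a}^{r_0}\frac{4(a+r^4)}{r^3}\,dr\le C .
$$
By (5), (7) and (10), up to errors $O(a+u_0^4)$,
$$
\frac{\dot u_0}{u_0}=\frac{u_0^2}3,\qquad\frac{\dot D}D\le u_0^2,\qquad\frac{\dot d_0}{d_0}\ge\frac{u_0^2+u_0u_1+u_1^2}3\ge u_0^2-u_0d_0. \tag{12}
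$$

*Case 1: $x\le a^\theta/\Lambda$.* By (12), $D/u_0^3$ grows by at most a constant factor. By (11), $u$ is then within $C\Lambda^{-q}$ of $r_0\mathbf 1$ when $u_0=r_0$. The orbit of $r_0\mathbf 1$ at $a=0$ enters $\mathcal U(b\mathbf 1)$. By continuity, so does our orbit if $\Lambda$ is large and $a$ is small.

*Case 2: $x\ge\Lambda a^\theta$.* By (12), $f=u_0^3/d_0$ satisfies $\dot f\le u_0^4+C(a+u_0^4)f$. Since $\int u_0^4\,dt\le2u_0^2$, there is a constant $C_1\ge1$ with
$$
f\le C_1(f_{\rm start}+u_0^2).
$$
Put $\epsilon=1/(2C_1)$. By (6), at $a=0$ every orbit on the positive $e_0$-axis enters $\mathcal U(e_0)$. By Lemma 2 and continuity, we can choose $r\le r_0$ so small that the same holds for every orbit from the compact set
$$
\mathcal K=\{u_0=r,\ 0\le u_\mu\le(1-\epsilon)r\ \ (\mu\ne0)\}\ \cup\ \{x'e_0:\ r\le x'\le4/\rho\}.
$$
By compactness this remains true for all small $a$.

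If $x\ge r$, the orbit starts in $\mathcal K$. If $c_0\sqrt a<x<r$, then $f_{\rm start}=x^2\le r^2$. If $x\le c_0\sqrt a$, then (11) gives $f_{\rm start}\le C\Lambda^{-q}\le r^2$ for large $\Lambda$. In the last two cases $d_0\ge\epsilon r$ when $u_0=r$, so the orbit meets $\mathcal K$.

The two cases and (★) prove (ii).

**Step 5. Strong association.** We return to (8), where $\dot y\ge0$ and $\dot y_0\le1$. Let $\phi$ be the Gaussian density and $H(z)=\mathbb P(Z>z)$. Put
$$
w=Ay,\qquad y_*=\sum_{\mu\ne0}y_\mu,\qquad\Delta=w_0-\sum_{\mu\ne0}w_\mu=\varepsilon y_0+4ay_1-(1+2a)y_* .
$$
Since $y_*\ge2y_1$,
$$
\varepsilon y_0-2y_*\le\Delta\le\varepsilon y_0-y_*, \tag{13}
$$
and the same inequalities hold for the time derivatives. Fix $\iota\in(0,1)$, put $\ell_\pm=(1\pm\iota)\sqrt{2\ln(1/\varepsilon)}$, and let $\varepsilon$ be small.

*Case 1: $x\ge\ell_+/\varepsilon$.* Put $z=\Delta/\nu$, so that $z(0)\ge\ell_+$. The sign in (8) differs from $\xi_0$ with probability at most $H(z)$. So $\dot y_0\ge1-2H(z)$ and $\dot y_\mu\le2H(z)$ for $\mu\ne0$. Also $\dot\nu=2\,\mathbb E\phi(\xi\cdot w/\nu)\le2\phi(z)$. For $z\ge\ell_+$, (13) gives
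$$
\nu\dot z\ge\varepsilon-Cz\phi(z)\ge\varepsilon/2 .
$$
As $\nu\le1+t$, we get $z\to\infty$, and hence $(y,\nu)/t\to(e_0,0)$. The orbit therefore enters $\mathcal U(e_0)$, and $\kappa_+\le\ell_+/\varepsilon$.

*Case 2: $x=\ell_-/\varepsilon$.* Let $r_2<2^{-c-1}$ be a small constant. We claim that the ratio $(y_*+\nu)/y_0$, which starts at $1/x<r_2$, reaches $r_2$. Suppose it does not.

Keeping only the event that $\xi_0=1$ and $\xi_\mu=-1$ for all $\mu\ne0,1$, we have
$$
\dot y_1=\mathbb P\Big(\Big|\sum_{\mu\ne1}w_\mu\xi_\mu+\nu Z\Big|<w_1\Big)\ge2^{1-c}\,\mathbb P\Big(-\frac{2w_1+\Delta}\nu<Z<-\frac\Delta\nu\Big).
$$
We have $w_1\ge ay_0$, $\Delta\ge-2r_2y_0$ and $\nu\le r_2y_0$. So this interval has length at least $1$, and its left end is below $-1$.

While $\Delta\le\ell_-$, which holds initially, the interval contains a unit subinterval of $[-\ell_--1,0]$. Thus $\dot y_1\ge2^{-c}H(\ell_-)$. Since $H(\ell_-)/\varepsilon\to\infty$, (13) gives
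$$
\dot\Delta\le\varepsilon-2^{-c}H(\ell_-)<0 .
$$
So $\Delta$ becomes negative and stays negative. From then on the interval contains $(-1,0)$, and $\dot y_1\ge2^{-c-1}$. Hence $\liminf y_1/y_0>r_2$, a contradiction.

At the moment the ratio equals $r_2$, rescale so that $y_0=1$. This does not change $Q$. The variable $\xi_0(\xi\cdot w+\nu Z)$ has mean $w_0$. By (13) it is at most $\varepsilon-r_2$ when $\xi_\mu=-\xi_0$ for all $\mu\ne0$ and $\xi_0Z\le-1$. Also $y\cdot Ay+\nu^2\le w_0^2+2r_2^2$ and $1\le w_0\le2$. Therefore
$$
Q\ge\frac{w_0+2^{-c}H(1)(r_2-\varepsilon)}{w_0+r_2^2}.
$$
For small $r_2$ and $\varepsilon\le r_2/2$, this exceeds $1$ by an amount depending only on $c$. Lemma 5 gives $\kappa_-\ge\ell_-/\varepsilon$. Since $\iota$ was arbitrary, (iii) follows. ∎

## 4. Positive Temperature Case

In this section $c=13$ and $0<T\le0.1$. This includes the temperature $T=0.04$ used in [4]. Put $\lambda=\beta-1$. Constants may depend on $T$ and the other fixed parameters, but not on $a$.

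### 4.1 Theory

We have $DF(v)=\beta\,\mathbb E[\zeta\zeta^{\mathsf T}\operatorname{sech}^2(\beta\zeta\cdot v)]$, so $F$ is $\beta$-Lipschitz. The Khintchine inequalities show that $DF$ is Lipschitz and that $|F(v)-\beta v|\le C|v|^3$, with constants independent of $p$. The same statements hold for the expectations in (4).

**The equilibrium states**

At $a=0$, the system (4) has the Hopfield attractor $m_H=b_1e_0$ and the mixed state $m_S=b_{13}\mathbf 1$, both with $\nu=0$. Here $b_n$ is the positive root of
$$
b=n^{-1}\mathbb E\big[|Y_n|\tanh(\beta b|Y_n|)\big],
$$
and $Y_n$ is a sum of $n$ fair signs. The right side is concave in $b$, so the root is unique and attracts its whole ray.

Since $\mathbb E|Y_{13}|/13=924/4096$ and $(924/4096)\tanh2>0.2$, both roots exceed $0.2$. Every field $\zeta\cdot m$ at these two points therefore has modulus above $0.2$, and
$$
\|DF\|\le4\beta e^{-0.4\beta}<0.74
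$$
there. Choose $\rho\le\delta$ so that $F$, and its counterpart in (4), contract by a factor $0.8$ within distance $\rho$ of these points.

**Lemma 6.** *For small $\alpha$, w.h.p. every state satisfies*
$$
|F_N-F(AM)|\le C\alpha^{1/3}(|M|+\sqrt\alpha). \tag{14}
$$
*If $a$ is also small, $m\in\{m_H,m_S\}$, and w.h.p. $|M(t_0)-m|\le\rho/2$ at a deterministic time $t_0$, then the cue leads to $m$.*

*Proof.* By (1) and Lemma 1(a), replacing $h_i$ by $\zeta_i\cdot AM$ costs $C\alpha$. For $|w|\le1$ and $|v|\le r$, the variable $r^{-1}(w\cdot\zeta)\tanh(\beta\zeta\cdot v)$ has bounded subexponential norm. By Bernstein's inequality, its empirical mean deviates by more than $\alpha^{1/3}$ with probability at most $2e^{-N\alpha^{2/3}/C}$.

Take nets of relative mesh $\sqrt\alpha$ in the two balls. They contain at most $(3/\sqrt\alpha)^{2p}$ pairs, so a union bound applies. Lemma 1(a) extends the estimate from the nets to the balls. Doing this for the finitely many radii $r=2^j\sqrt\alpha\le8$, $j\ge0$, proves (14).

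While $|M-m|\le\rho$, we now have $|F_N-m|\le0.8\rho+C(a+\alpha^{1/3})\le0.9\rho$. Variation of constants and Lemma 1(d) give $|M-m|\le0.9\rho+2\sqrt\alpha<\rho$. So w.h.p. there is no exit in bounded time. ∎

**Dynamics**

Let $\varphi_t$ be the flow of (4) at $a=0$. It expands distances by at most $e^{\lambda t}$, and
$$
\varphi_t(z)=e^{\lambda t}z+O(|e^{\lambda t}z|^3)\qquad(t\ge0).
$$
Hence increasing $\tau$ changes $\varphi_{t+\tau}(e^{-\lambda\tau}z)$ by only $O(e^{\lambda t-2\lambda\tau}|z|^3)$. The limit
$$
\Gamma_z(t)=\lim_{\tau\to\infty}\varphi_{t+\tau}(e^{-\lambda\tau}z)
$$
therefore exists and is continuous in $z$. It is the orbit that leaves the origin in the direction $z$. Multiplying $z$ by a positive number only shifts the time.

For $L>0$ put
$$
t_a=\frac L{a\beta},\qquad\alpha=e^{-2\lambda t_a}=e^{-2(1-T)L/a},\qquad P=e^{LB}e_0. \tag{15}
$$

**Lemma 7.** *Fix $L,x,t,\epsilon>0$, choose $\alpha$ by (15), and use the cue $x\sqrt\alpha$. For small $a$, w.h.p. there are $\sigma\in[1,2]$ and a flat $\omega'$ such that*
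$$
|M(t_a+t)-y-\nu\omega'|\le\epsilon,\qquad(y,\nu)=\Gamma_{(xP,\sigma)}(t).
$$
*In the network with $p=c$ and the same cue, this holds with $\sigma=\nu=0$.*

*Proof.* Let $M^{\rm lin}$ solve $dM^{\rm lin}=(\beta A-I)M^{\rm lin}dt+dW$ with $M^{\rm lin}(0)=M(0)$. By Lemma 1(c),(d), for $t'\le t_a$,
$$
M^{\rm lin}(t')=e^{\lambda(t'-t_a)}\Big(xe^{a\beta t'B}e_0+\omega+\alpha^{-1/2}\int_0^{t'}e^{-\lambda t''}dW(t'')\Big)+o(1).
$$
The last two terms in the bracket are orthogonal up to $o(1)$, and the last has squared norm at most $2/\lambda+o(1)$. Their sum is thus $\sigma\omega'+o(1)$, with $\sigma\in[1,2]$ and $\omega'$ flat. In particular $|M^{\rm lin}(t')|\le C_2e^{\lambda(t'-t_a)}$.

The linear propagator over a time $t'\le t_a$ has norm at most $e^{2L}e^{\lambda t'}$. As long as $|M|\le2C_2e^{\lambda(t'-t_a)}$, (14) and the cubic bound on $F$ give
$$
|M-M^{\rm lin}|(t')\le Ce^{\lambda(t'-t_a)}\big(e^{2\lambda(t'-t_a)}+\alpha^{1/3}t_a\big).
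$$
Note that $\alpha^{1/3}t_a\to0$ as $a\to0$. For a large fixed $\tau$ and small $a$, the assumed bound therefore persists until $t_a-\tau$. At that time
$$
M=e^{-\lambda\tau}(xP+\sigma\omega')+O(e^{-3\lambda\tau}),
$$
up to an error that vanishes as $a\to0$.

The remaining interval has fixed length $\tau+t$. On it, compare $M$ with $y+\nu\omega'$, where $(y,\nu)$ follows $\varphi$ from $e^{-\lambda\tau}(xP,\sigma)$. By (3), (14) and Lemma 1(d), both solve the integral form of $\dot X=-X+F(X)$, with errors that vanish as $N\to\infty$ and then $a\to0$. The initial discrepancy grows to at most $O(e^{\lambda t-2\lambda\tau})$. Taking $\tau$ large and then $a$ small proves the claim.

If $p=c$, then $W$ and $F_N-F(AM)$ are $o(1)$, and there is no cross-talk. The same proof applies with $\sigma=0$, as does the trapping argument of Lemma 6. ∎

### 4.2 Results

**Theorem 2.** *Let $c=13$ and $0<T\le0.1$. There are $L'>0$ and $x_0\in(0,1)$ with the following property. Fix $m\in(0,1]$ and $x\in(0,x_0)$. For all sufficiently small $a>0$, at load $\alpha=e^{-L'/a}$:*

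*(i) the cue $m$ leads to the Hopfield attractor $m_H$;*

*(ii) the weaker cue $\sqrt\alpha$ leads to the mixed state $m_S$;*

*(iii) the still weaker cue $x\sqrt\alpha$ leads to $m_H$;*

*(iv) if the $p-c$ patterns outside the cycle are removed, the cue $x\sqrt\alpha$ leads to $m_S$.*

*Proof.* We take $L'=2(1-T)L$, with $L$ chosen below. The basins of $m_H$ and $m_S$ under $\varphi$ are open, and convergence is uniform on their compact subsets. For (ii)–(iv), Lemmas 6 and 7 therefore reduce the problem to finding the limits of the orbits $\Gamma_z$.

**Case 1. The signal saturates first.** The orbit $\Gamma_{(\mathbf 1,0)}$ lies on the diagonal and tends to $m_S$. Hence $\Gamma_z$ tends to $m_S$ for all $z$ in an open cone around $(\mathbf 1,0)$. The entries of $P$ are positive and are given by
$$
P_\mu=\frac1c\sum_{j=0}^{c-1}e^{2L\cos(2\pi j/c)}\cos\frac{2\pi j\mu}c. \tag{16}
$$
Thus $e^{-2L}P\to\mathbf 1/c$ as $L\to\infty$. Fix $L$ so large that the cone contains $(P,\sigma)$ for all $\sigma\in[0,2]$. It then also contains $(xP,0)$ for every $x>0$. This proves (ii) and (iv).

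**Case 2. The cross-talk saturates first.** Consider first the invariant set $y=y_0e_0$ with $y_0>0$ and $\nu\ge0$. We claim that it lies in the basin of $m_H$. This is clear for $\nu=0$.

For $\nu>0$, note that $\varphi$ is the gradient flow of the coercive function
$$
\tfrac12(|y|^2+\nu^2)-T\,\mathbb E\ln\cosh\beta(\xi\cdot y+\nu Z).
$$
So all limit points are equilibria. By (6), $y_0/\nu$ strictly increases. This excludes equilibria with $y_0,\nu>0$, and limit points with $y_0=0<\nu$. The origin is repelling. The only remaining limit is $m_H$, which proves the claim.

Part (i) follows from the case $\nu=0$, the fixed-time comparison in the proof of Lemma 7, and Lemma 6.

Now consider $\Gamma_{(xP,\sigma)}$ with $\sigma\in[1,2]$ and $x$ small. Along it, $\dot y_\mu=(\gamma_\mu-1)y_\mu$ with $\gamma_\mu\le\beta$, so $|y(t)|\le x|P|e^{\lambda t}$. Since $g'''$ is bounded, $\gamma_\mu-\chi=O(|y|^2)$ uniformly in $\nu$. Integrating (5) from $t=-\infty$ gives
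$$
u_\mu(0)=\frac{xP_\mu}\sigma\,(1+O(x^2)).
$$
By (16), $P_0>P_\mu$ for all $\mu\ne0$. So $u_\mu(0)\le(1-\epsilon)u_0(0)$ for some $\epsilon>0$ independent of small $x$.

We always have $\nu\le1$. By continuity of $\Gamma_z$, $\nu(0)$ is bounded below as $x\to0$. Choose a smaller $\nu_1>0$ such that $\chi>1$ whenever $\nu=\nu_1$ and $\|u\|_\infty\le1$. This is possible because $\chi\to\beta$ as $\nu\to0$. Since $\dot\nu=(\chi-1)\nu$, we have $\nu\in[\nu_1,1]$ from time $0$ for as long as $\|u\|_\infty\le1$.

Lemma 2 now applies. As $x\to0$, uniformly in $\sigma$, the orbit passes arbitrarily close to the compact set
$$
\{(r_1\nu e_0,\nu):\ \nu_1\le\nu\le1\}.
$$
By the claim, this set lies in the open basin of $m_H$. So there is an $x_0\in(0,1)$ such that the orbit tends to $m_H$ for all $x<x_0$ and all $\sigma\in[1,2]$. This proves (iii). ∎

## 5. Summary and Discussion

We have studied the retrieval of one pattern from a weak cue in the network of [4], for a cycle of odd length and a small extensive load.

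**Zero temperature**

Reducing the load lowers the critical overlap in proportion to $\sqrt\alpha$, and no faster, for every $a\in(0,1/2)$. The coefficient is very sensitive to the association. For $c=13$ it vanishes like $a^\theta$ with $\theta\approx9.23$. Near $a=1/2$ it diverges, with a leading term that does not depend on $c$.

At $a=0.35$ and $\alpha=0.01$, the expression in Theorem 1(iii) gives $m_0^c\approx0.52$. This is close to the boundary observed in [4]. The theorem gives no error bound at those parameters, so the agreement is only indicative.

**Positive temperature**

In the example of Theorem 2, a weak cue spreads almost evenly around the cycle while it grows. If it saturates the neurons before the cross-talk does, the mixed state captures it. If the cross-talk saturates them first, the signal evolves in a Gaussian field, and the slight remaining advantage of the cued pattern is amplified.

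In this regime the successful cues do not form an interval, and storing extensively many unrelated patterns turns a failure into a success. This does not conflict with the computations of [4], which concern other parameters. It shows that neither the single threshold nor the loss of weak cues under loading holds in general.

**Remaining questions**

Our statements take $N\to\infty$ before the time, and the admissible loads are not explicit. In Theorem 1(i) the admissible load depends on $x$, so cues that are arbitrarily weak at a fixed load are not covered. We have not identified the attractor reached just below $m_0^c$, which was a correlated attractor in the simulations of [4]. Cycles of even length also remain open, because their uniform mixture has zero margin.
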